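# On the sets over which nonconvex quadratic programs have a set-semidefinite representation

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichfelder and Povh stated that, under Burer's key assumption, a quadratic program with linear and binary constraints over an arbitrary set $K\subseteq\mathbb R^n$ is equivalent to a linear program over the dual of a set-semidefinite cone. An erratum disproved this and gave sufficient conditions. We keep the key assumption and determine the exact range of the statement. It holds for all data if and only if $K$ is closed and every line through a point of $K$ in an asymptotic direction of $K$ meets $K$ in an unbounded set. We prove this in every real Hilbert space, allowing infinitely many linear and binary constraints. In every Banach space not isomorphic to a Hilbert space, the statement fails for some closed bounded set. For $K\subseteq \mathbb R^n$, finitely many additional variables restore it exactly when $K$ is an $F_\sigma$ set, and countably many exactly when $K$ is analytic. For semialgebraic $K$ and no binary constraints, the original formulation is exact for almost all linear constraints.

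**Keywords** Set-positivity · Copositive programming · Asymptotic cone · Infinite-dimensional optimization · Mixed integer programming

## 1 Introduction

Burer [5] proved that a quadratic program over $\mathbb R^n_+$ with linear and binary constraints is equivalent to a linear program over the completely positive cone. His *key assumption* is that the other constraints keep the binary variables in $[0,1]$. The orthant was later replaced by a closed convex cone [6], and Eichfelder and Povh [12, Theorem 10] stated the result for an arbitrary set $K\subseteq\mathbb R^n$.

Dickinson, Eichfelder and Povh [9] showed that this last statement is false. They restored it under additional assumptions [9, Theorem 17] and confirmed the case of one quadratic inequality. Further sufficient conditions, which concern directions at infinity, appear in [2,19]. Kim, Kojima and Toh [16, Theorem 3.2] characterized exactness of a single feasible instance through the sign of its objective at infinity. These results are finite-dimensional, and they do not identify the sets $K$ for which the representation is valid.

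Our main result, Theorem 6, identifies these sets in an arbitrary real Hilbert space. The representation is exact for all data satisfying the key assumption if and only if $K$ is closed and has the following property:

> **(L)** For every $x\in K$ and every nonzero $d$ in the asymptotic cone of $K$, the set $\{t\in\mathbb R: x+td\in K\}$ is unbounded.

No compactness, convexity or weak continuity is required. The theorem covers infinitely many linear equations and binary constraints such as $x(t)\in\{0,1\}$ almost everywhere. Three further results describe what happens outside its range.

- If $K\subseteq\mathbb R^n$ is semialgebraic and there are no binary constraints, the unchanged representation is exact for almost all linear constraints. There is a version with binary constraints for closed $K$ under an asymptotic condition (Theorem 11).
- Under the key assumption, a set $K\subseteq \mathbb R^n$ has an exact representation with finitely many additional variables if and only if it is $F_\sigma$, and then one variable suffices. It has one with countably many if and only if it is analytic (Theorem 13).
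- The representation is exact for all closed bounded subsets of a Banach space if and only if the space is isomorphic to a Hilbert space (Theorem 15).

Set-semidefinite cones in infinite dimensions were introduced by Eichfelder and Jahn [11], and exact conic formulations are known for certain problems on infinite graphs [8,10]. We know of no earlier general representation theorem in infinite dimensions. In $\mathbb R^n$, the sufficient condition in Lemma 5 is in substance known from [9,16,19], and we do not claim it as new.

### 1.1 Notation

Let $H$ be a real Hilbert space. We write elements of $\mathbb R\times H$ as $z=(z_0,z')$ and put $\hat x=(1,x)$ for $x\in H$. The operator $w\mapsto\langle z,w\rangle z$ is denoted by $z\otimes z$.

Let $\mathcal T$ be the space of self-adjoint trace class operators on $\mathbb R\times H$, with the trace norm $\|\cdot\|_1$. Its dual is the space $\mathcal S$ of bounded self-adjoint operators, with $\langle M,Y\rangle=\operatorname{trace}(MY)$. For nonempty $K\subseteq H$ we set
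$$C_{1\times K}=\{M\in\mathcal S:\langle M\hat x,\hat x\rangle\ge0\text{ for all }x\in K\},$$
$$C^*_{1\times K}=\{Y\in\mathcal T:\langle M,Y\rangle\ge0\text{ for all }M\in C_{1\times K}\}.$$
By the separation theorem, $C^*_{1\times K}=\operatorname{cl}\operatorname{cone}\operatorname{conv}\{\hat x\otimes\hat x:x\in K\}$. For $H=\mathbb R^n$ this is the cone of [12]. All closures and limits of vectors and operators refer to the norm.

For $F\subseteq H$ we define
$$F^+=\operatorname{conv}\{\hat x\otimes\hat x:x\in F\},\qquad \Sigma(F)=\operatorname{cl}\{\hat x/\|\hat x\|:x\in F\},$$
and the *asymptotic cone*
$$F_\infty=\{\lim\nolimits_k\lambda_kx_k:\ x_k\in F,\ \lambda_k>0,\ \lambda_k\to0\}.$$
Distinguishing between $z_0>0$ and $z_0=0$ gives
$$\Sigma(F)=\{\hat x/\|\hat x\|:x\in\operatorname{cl}F\}\cup\{(0,d):d\in F_\infty,\ \|d\|=1\}.\tag{1}$$
Measures on $\mathbb R\times H$ are finite Borel measures concentrated on a separable set. We put $\inf\emptyset=+\infty$.

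### 1.2 Technical preliminaries

In $\mathbb R^n$ the closure in $C^*_{1\times K}$ is handled by Carathéodory's theorem and compactness of the sphere. Neither is available here. Instead, convergence in the trace norm forces tightness. The estimate behind this is Prokhorov's classical one for measures on a Hilbert space, see [18, Chapter VI].

**Lemma 1** *Let $K\subseteq H$ be nonempty. Every $Y\in C^*_{1\times K}$ has the form*
$$Y=\int z\otimes z\,d\mu(z)\tag{2}$$
*with a measure $\mu$ concentrated on $\Sigma(K)$. Conversely, (2) belongs to $C^*_{1\times K}$ whenever $\mu$ is concentrated on $\Sigma(K)\cup-\Sigma(K)$.*

*Proof* If $M\in C_{1\times K}$, then $\langle Mz,z\rangle\ge0$ on $\pm\Sigma(K)$ by homogeneity and continuity. This proves the second assertion.

For the first, write $Y=\lim Y_k$ with $Y_k=\int z\otimes z\,d\mu_k$, where the $\mu_k$ are finitely supported on $\Sigma(K)$. Their masses $\operatorname{trace}Y_k$ are bounded, and all supports lie in one closed separable subspace $V$. Choose orthogonal projections $P_N$ of finite rank that increase to the projection onto $V$, and put $R_N=I-P_N$.

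For fixed $k$ we have
$$\int\|R_Nz\|^2d\mu_k=\langle R_N,Y_k\rangle\to0\qquad(N\to\infty).$$
This convergence is uniform in $k$. Indeed, given $\delta>0$, choose $l$ with $\|Y_k-Y_l\|_1\le\delta$ for all $k\ge l$. For large $N$ we have $\langle R_N,Y_k\rangle\le\delta$ for all $k\le l$. Since $\|R_N\|\le1$, it follows that $\langle R_N,Y_k\rangle\le2\delta$ for all $k$.

Given $\varepsilon>0$, choose $N_j$ with $\sup_k\langle R_{N_j},Y_k\rangle\le\varepsilon8^{-j}$. The set
$$T=\{z\in\Sigma(K)\cap V:\ \|R_{N_j}z\|\le2^{-j}\text{ for all }j\ge1\}$$
is closed and totally bounded, hence compact. By Chebyshev's inequality its complement has $\mu_k$-measure at most $\sum_j4^j\varepsilon8^{-j}=\varepsilon$.

Thus $(\mu_k)$ is a bounded, uniformly tight sequence on the complete separable metric space $\Sigma(K)\cap V$. By Prokhorov's theorem a subsequence converges weakly to a measure $\mu$ on this space. For $M\in\mathcal S$ the function $z\mapsto\langle Mz,z\rangle$ is bounded and continuous there. Hence $\langle M,Y\rangle=\int\langle Mz,z\rangle\,d\mu$ for all $M$, which is (2). ∎

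Let $Q$ be a bounded self-adjoint operator on $H$ and let $c\in H$. We write
$$f(x)=\langle Qx,x\rangle+2\langle c,x\rangle,\qquad\tilde Q=\begin{pmatrix}0&c^*\\c&Q\end{pmatrix},\qquad Y=\begin{pmatrix}Y_{11}&x^*\\x&X\end{pmatrix}.$$
The next lemma corresponds to [12, Lemmas 6 and 8].

**Lemma 2** *For nonempty $F\subseteq H$ we have*
$$\{Y\in C^*_{1\times F}:Y_{11}=1\}=\operatorname{cl}F^+,\qquad\inf_{x\in F}f(x)=\inf_{Y\in\operatorname{cl}F^+}\langle\tilde Q,Y\rangle.$$

*Proof* The inclusion "$\supseteq$" is clear. If $Y_k\in\operatorname{cone}F^+$ converges to $Y$ and $Y_{11}=1$, then $Y_k/(Y_k)_{11}\in F^+$ for large $k$, and this sequence also converges to $Y$. The second equality holds because $\langle\tilde Q,\cdot\rangle$ is linear and continuous and $\langle\tilde Q,\hat x\otimes\hat x\rangle=f(x)$. ∎

## 2 Set-semidefinite reformulation in a Hilbert space

Let $K\subseteq H$ be nonempty. Let $A$ be a bounded operator from $H$ into a Hilbert space that contains $b$. Let $(\Omega,\omega)$ be a finite measure space and let $G:H\to L^2(\Omega)$ be a bounded operator. We consider
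$$\mathrm{OPT}_{QP}=\inf\{f(x):\ Ax=b,\ \ Gx\in\{0,1\}\text{ a.e.},\ \ x\in K\}.\tag{QP}$$
The problem of [12] is the case $H=\mathbb R^n$, $\Omega=B\subseteq\{1,\dots,n\}$ with the counting measure, and $Gx=(x_j)_{j\in B}$. If $\Omega=\emptyset$ there are no binary constraints. We denote the feasible set of (QP) by $\mathrm{Feas}$ and put $L=\{x:Ax=b\}$. The key assumption reads as follows.

**Assumption 1** If $x\in K\cap L$, then $0\le Gx\le1$ almost everywhere.

Every $Y\in\mathrm{Feas}^+$ satisfies the continuous linear constraints
$$Y_{11}=1,\tag{3}$$
$$Ax=b,\qquad\operatorname{trace}(AXA^*)=\|b\|^2,\tag{4}$$
$$\int_\Omega Gx\,d\omega=\operatorname{trace}(GXG^*).\tag{5}$$
The conic problem is
$$\mathrm{OPT}_C=\inf\{\langle\tilde Q,Y\rangle:\ Y\in C^*_{1\times K},\ Y\text{ satisfies (3)–(5)}\}.\tag{QP$_C$}$$
Its feasible set $\mathrm{Feas}_C$ is closed and convex and contains $\operatorname{cl}\mathrm{Feas}^+$. We call the reformulation *exact* for $(K,A,b,G)$ if
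$$\mathrm{Feas}_C=\operatorname{cl}\mathrm{Feas}^+.$$
By Lemma 2 and the separation theorem, this holds if and only if $\mathrm{OPT}_{QP}=\mathrm{OPT}_C$ for all $Q$ and $c$.

**Remark 3** In $\mathbb R^n$, the trace constraints in (4) and (5) are the sums of the constraints $\operatorname{Diag}(AXA^\top)=b\circ b$ and $x_j=X_{jj}$, $j\in B$, of [12]. Such aggregation is standard, see e.g. [1].

The feasible set of [12] lies between $\operatorname{cl}\mathrm{Feas}^+$ and $\mathrm{Feas}_C$. It equals $\mathrm{Feas}_C$ when $B=\emptyset$, because $X\succeq xx^\top$ gives $\operatorname{Diag}(AXA^\top)\ge b\circ b$. Our necessity proofs use only $B=\emptyset$. Hence our theorems, when stated in $\mathbb R^n$, hold equally for the constraints of [12].

**Lemma 4** *Let $Y\in C^*_{1\times K}$ satisfy (3) and (4), and let $\mu$ be as in Lemma 1. Then $\mu$ is concentrated on*
$$Z=\{z\in\Sigma(K):Az'=z_0b\},$$
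*and $\mu(\{z_0>0\})>0$. In particular, $L$ meets $\operatorname{cl}K$.*

*Proof* We have
$$\int\|Az'-z_0b\|^2d\mu=\operatorname{trace}(AXA^*)-2\langle b,Ax\rangle+\|b\|^2Y_{11}=0$$
and $\int z_0^2\,d\mu=1$. The last assertion follows from (1). ∎

**Lemma 5** *Let $K$ be closed, let Assumption 1 hold, and put $D=K_\infty\cap\ker A$. Suppose that*

(i) *if $K\cap L\ne\emptyset$, then $Gd=0$ for all $d\in D$;*

(ii) *if $\mathrm{Feas}\ne\emptyset$, then $D\subseteq\mathrm{Feas}_\infty\cup-\mathrm{Feas}_\infty$.*

*Then the reformulation is exact. Moreover, (QP$_C$) has an optimal solution if and only if (QP) has one.*

*Proof* Let $Y\in\mathrm{Feas}_C$ and take $\mu$ and $Z$ from Lemma 4. By (1), the points of $Z$ are the vectors $\hat u/\|\hat u\|$ with $u\in K\cap L$ and the vectors $(0,d)$ with $d\in D$, $\|d\|=1$. Points of the first kind carry positive mass, so $K\cap L\neq\emptyset$. Put
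$$g(z)=\int_\Omega Gz'\,(z_0-Gz')\,d\omega.$$
At points of the first kind, Assumption 1 gives $g\ge0$, with equality exactly when $u\in\mathrm{Feas}$. At points of the second kind, $g=0$ by (i).

Constraint (5) says that $\int g\,d\mu=0$. Hence $\mu$-almost every point of the first kind comes from a feasible $u$. In particular $\mathrm{Feas}\ne\emptyset$, and by (ii) the measure $\mu$ is concentrated on $\Sigma(\mathrm{Feas})\cup-\Sigma(\mathrm{Feas})$. Lemma 1 gives $Y\in C^*_{1\times\mathrm{Feas}}$, and Lemma 2 gives $Y\in\operatorname{cl}\mathrm{Feas}^+$. This proves exactness.

If $u$ is optimal for (QP), then $\hat u\otimes\hat u$ is optimal for (QP$_C$). Conversely, let the above $Y$ be optimal. The function
$$z\mapsto\langle\tilde Qz,z\rangle-\mathrm{OPT}_{QP}\,z_0^2$$
is nonnegative on $\pm\Sigma(\mathrm{Feas})$ and has $\mu$-integral zero. So $\mu$-almost every point of the first kind comes from an optimal solution of (QP). ∎

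We can now prove the main result.

**Theorem 6** *For a nonempty subset $K$ of a real Hilbert space $H$, the following are equivalent.*

(a) *$\mathrm{OPT}_{QP}=\mathrm{OPT}_C$ for all data satisfying Assumption 1.*

(b) *$\mathrm{OPT}_{QP}=\mathrm{OPT}_C$ whenever there are no binary constraints and $L$ is a point or a line.*

(c) *$K$ is closed and has property (L).*

*In this case, for all data satisfying Assumption 1, we have $\mathrm{Feas}_C=\operatorname{cl}\mathrm{Feas}^+$, and one of the two problems has an optimal solution if and only if the other does.*

*Proof* Clearly (a) implies (b).

Assume (b). Let $u\in\operatorname{cl}K$ and take $A=I$, $b=u$, $f=0$. Then $\hat u\otimes\hat u\in\mathrm{Feas}_C$, so (QP) is feasible and $u\in K$. Thus $K$ is closed.

Next let $u\in K$ and $d\in K_\infty$ with $\|d\|=1$. Let $A$ be the orthogonal projection onto $d^\perp$, and take $b=Au$ and $f(x)=-\langle d,x\rangle^2$. By (1) and Lemma 1,
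$$\hat u\otimes\hat u+s\,(0,d)\otimes(0,d)\in\mathrm{Feas}_C\qquad\text{for all }s\ge0.\tag{6}$$
The objective value of (6) is $f(u)-s$, so $\mathrm{OPT}_C=-\infty$. By (b), $f$ is unbounded below on $K\cap(u+\mathbb Rd)$. This set is therefore unbounded, which proves (c).

Assume (c) and Assumption 1. We verify the hypotheses of Lemma 5. Let $u\in K\cap L$ and $0\ne d\in D$. By (L) there are $t_k$ with $|t_k|\to\infty$ and $u+t_kd\in K$. These points lie in $L$, so
$$0\le Gu+t_kGd\le1\quad\text{a.e., for all }k.$$
This forces $Gd=0$, which is (i).

If moreover $u\in\mathrm{Feas}$, then $G(u+t_kd)=Gu$, so all $u+t_kd$ are feasible. A subsequence of $(u+t_kd)/|t_k|$ converges to $d$ or to $-d$, which gives (ii). Lemma 5 yields (a) and the final assertion. ∎

The theorem cannot be derived from weak compactness or from a penalty argument, as the next example shows.

**Example 7** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$ and let
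$$K=\{0\}\cup\{e_k+e_0/k:k\ge1\}.$$
We minimize $-\|x\|^2$ over $K$ subject to $\langle e_0,x\rangle=0$. The set $K$ is closed and bounded, so $K_\infty=\{0\}$ and Theorem 6 gives $\mathrm{OPT}_C=\mathrm{OPT}_{QP}=0$.

However, for all $\alpha,\rho\in\mathbb R$, the infimum over $K$ of $-\|x\|^2+\alpha\langle e_0,x\rangle+\rho\langle e_0,x\rangle^2$ is at most $-1$. So the Lagrangian dual of (QP$_C$) has a gap.

The example also explains why the dual cone is taken in $\mathcal T$. In the full dual space of $\mathcal S$, a weak$^*$ cluster point of the lifted points $e_k+e_0/k$ would be feasible with value $-1$.

## 3 Consequences and relations with known representation results

### 3.1 Optimization over convex sets and with one quadratic constraint

Property (L) accounts for the classical cases by a single criterion.

**Corollary 8** *The equivalent statements of Theorem 6 hold if $K\subseteq H$ is nonempty and of one of the following types:*

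(i) *closed and bounded;*

(ii) *closed and convex;*

(iii) *$\{x:q(x)\le0\}$ for a continuous quadratic function $q$;*

(iv) *the complement of an open convex set;*

(v) *a set of type (i)–(iv) with a bounded open set removed.*

*Proof* All these sets are closed. In case (i) we have $K_\infty=\{0\}$. For the other cases let $x\in K$ and $d=\lim\lambda_kx_k\in K_\infty$ with $d\neq0$.

In case (ii), $x+td=\lim\big((1-t\lambda_k)x+t\lambda_kx_k\big)\in K$ for all $t\ge0$.

In case (iii), the quadratic part of $q$ takes the value $\lim\lambda_k^2q(x_k)\le0$ at $d$. So $t\mapsto q(x+td)$ is concave and nonpositive at $0$. It is then nonpositive on one of the two half-lines starting at $0$.

In case (iv), the line $x+\mathbb Rd$ meets the convex set in an interval that does not contain $x$. So one of the two half-lines starting at $x$ lies in $K$.

Finally, removing a bounded set does not enlarge the asymptotic cone and changes only a bounded part of each line. This gives (v). ∎

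In $\mathbb R^n$, case (ii) contains the theorems of [5,6]. Case (iii) is the setting of Sturm and Zhang [20] and of [12, Corollary 14]. Two quadratic inequalities can already violate (L): the hyperbola $\{x_1x_2=1\}$ has the asymptotic direction $(1,0)$, but the line $x_2=1$ meets it only once.

**Example 9** Let $H=L^2(0,1)$, $K=\{x:0\le x\le1\text{ a.e.}\}$ and $G=I$. Then (QP) is a binary control problem with an arbitrary continuous quadratic objective and arbitrary continuous linear equations. By Corollary 8 its reformulation is exact.

For instance, impose $\int_0^tx(s)\,ds=t/2$ for all $t$. Rapidly switching controls satisfy this equation with arbitrary precision, but no binary control satisfies it exactly. Accordingly, (QP$_C$) is infeasible too.

### 3.2 Optimization over semialgebraic sets

For a semialgebraic set that violates the conditions of Theorem 6, failure is exceptional when there are no binary constraints. A related property, closedness at infinity, is known to be generic when the defining polynomials vary, see [14, Section 4]. Here $K$ is fixed and may be arbitrarily singular, and only the linear equations vary. The proof is a transversality argument of the kind usual in stratification theory.

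**Lemma 10** *Let $S$ be a semialgebraic subset of the unit sphere of $\mathbb R^{n+1}$ and let $m\ge1$. There is a nonzero polynomial $p$ on $\mathbb R^{m\times(n+1)}$ such that*
$$\operatorname{cl}(S)\cap\ker M=\operatorname{cl}(S\cap\ker M)\qquad\text{whenever }p(M)\ne0.$$
*If $\operatorname{cl}(S)\setminus S\subseteq\{z_0=0\}$, then $p$ can be chosen independent of the first column of $M$.*

*Proof* By the triangulation theorem [3, Theorem 9.2.1], there are a finite simplicial complex $\Delta$ and a semialgebraic homeomorphism $h:|\Delta|\to\operatorname{cl}S$ such that $S$ is a union of images of open simplices. For each open simplex $\sigma$ with $h(\sigma)\cap S=\emptyset$, partition $h(\sigma)$ into finitely many smooth semialgebraic manifolds $N$ [3, Proposition 2.9.10].

The map $(M,z)\mapsto Mz$ is a submersion on $\mathbb R^{m\times(n+1)}\times N$, because $z\neq0$. By the parametric transversality theorem [13, Chapter 2], for almost all $M$ the origin is a regular value of every restriction $M|_N$. The set of remaining $M$ is semialgebraic and has measure zero, so it lies in the zero set of a nonzero polynomial $p$. If all $N$ lie in $\{z_0=0\}$, the maps $M|_N$ do not involve the first column of $M$, and we can choose $p$ independent of it.

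Let $p(M)\ne0$ and $z\in(\operatorname{cl}(S)\setminus S)\cap\ker M$, say $z\in N\subseteq h(\sigma)$. We must approximate $z$ by points of $S\cap\ker M$. Since $z\in\operatorname{cl}S$, the simplex $\sigma$ is a face of an open simplex $\tau$ with $h(\tau)\subseteq S$. Fix $v\in\tau$.

By regularity, there is a continuous map $\gamma$ from a neighbourhood of $0\in\mathbb R^m$ into $N$ with $\gamma(0)=z$ and $M\gamma(y)=y$. Let $U_r$ be a closed ball about $0$ of small radius $r$. For $y\in U_r$ and $0<t\le1$ put
$$\gamma_t(y)=h\big((1-t)h^{-1}(\gamma(y))+tv\big)\in h(\tau)\subseteq S.$$
As $t\to0$, we have $\gamma_t\to\gamma$ uniformly on $U_r$. So for small $t$, the continuous map $y\mapsto y-M\gamma_t(y)$ sends $U_r$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $\gamma_t(y)\in S\cap\ker M$. Choosing first $r$ and then $t$ small makes this point arbitrarily close to $z$. The reverse inclusion is trivial. ∎

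**Theorem 11** *Let $K\subseteq\mathbb R^n$ be nonempty and semialgebraic, and let $A$ have $m\geq1$ rows.*

(i) *If $B=\emptyset$, the reformulation is exact for all $(A,b)$ outside the zero set of a nonzero polynomial.*

(ii) *Let $K$ be closed. Suppose that $K_B=\{x\in K:x_j\in\{0,1\}\text{ for }j\in B\}$ has the same asymptotic cone as $K$, which is automatic if $B=\emptyset$. Then for all $A$ outside the zero set of a nonzero polynomial, the reformulation is exact for every $b$ for which Assumption 1 holds.*

*Proof* Put $M=(-b\ \ A)$.

For (i), apply Lemma 10 to $S=\{\hat x/\|\hat x\|:x\in K\}$. If $p(M)\neq0$, the set $Z$ of Lemma 4 equals $\Sigma(\mathrm{Feas})$. So the existence of some $Y\in\mathrm{Feas}_C$ implies $\mathrm{Feas}\ne\emptyset$, and Lemmas 1 and 2 give $Y\in\operatorname{cl}\mathrm{Feas}^+$.

For (ii), apply Lemma 10 to $S=\{\hat x/\|\hat x\|:x\in K_B\}$. Since $K_B$ is closed, (1) shows that $p$ can be chosen independent of $b$. Let $p(M)\neq 0$ and let $d\in K_\infty\cap\ker A$ be a unit vector. As $d\in(K_B)_\infty$, we have $d_j=0$ for $j\in B$. Moreover,
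$$(0,d)\in\operatorname{cl}(S)\cap\ker M=\Sigma(\mathrm{Feas}),$$
so $d\in\mathrm{Feas}_\infty$. Lemma 5 applies. ∎

**Example 12** Semialgebraicity cannot be dropped. The closed set $K=(\mathbb R\times\{0\})\cup\mathbb Z^2$ has $K_\infty=\mathbb R^2$, and every line of irrational slope meets it in one or two points. By (6), the reformulation fails for all these lines.

The asymptotic condition in (ii) cannot be dropped either. Let
$$K=\big((\{0,1\}\times\{0\})\cup(\{\tfrac12\}\times\mathbb R)\big)\times\mathbb R^m,\qquad B=\{1\},\qquad f(x)=-x_2^2.$$
Assumption 1 holds. If the last $m$ columns of $A$ are linearly independent, then $\mathrm{OPT}_{QP}=0$, and there is $d\in K_\infty\cap\ker A$ with $d_1=0$ and $d_2=1$. With a feasible $u$, the matrices (6) are feasible and show that $\mathrm{OPT}_C=-\infty$.

### 3.3 Optimization over general sets with additional variables

We now ask how far the claim of [12] for arbitrary sets can be saved by additional variables. The cone should still depend on $K$ only.

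Let $W$ be a real Hilbert space. We call $K\subseteq\mathbb R^n$ *$W$-representable* if there is a nonempty set $K'\subseteq\mathbb R^n\times W$ with the following property. For all $(Q,c,A,b,B)$ satisfying Assumption 1, $\mathrm{OPT}_{QP}$ equals the optimal value of (QP$_C$) formed with $K'$ and with these data extended by zero on $W$.

Recall that an $F_\sigma$ set is a countable union of closed sets. A nonempty set is *analytic* if it is a continuous image of a complete separable metric space, or equivalently of $\mathbb N^{\mathbb N}$. Every Borel set is analytic [15, Section 14].

Additional variables were used for a different purpose by Burer and Dong [7]. Lifting to a paraboloid and the descriptions of $F_\sigma$ and analytic sets as projections of closed sets are classical.

**Theorem 13** *Let $K\subseteq\mathbb R^n$ be nonempty.*

(i) *$K$ is $\{0\}$-representable if and only if it is closed and has property (L).*

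(ii) *$K$ is $\mathbb R^k$-representable for some $k$ if and only if it is an $F_\sigma$ set. In that case $k=1$ suffices.*

(iii) *$K$ is $\ell^2$-representable if and only if it is analytic.*

(iv) *$K$ is always $W$-representable for some, possibly nonseparable, $W$.*

*Proof* Let $\pi$ be the projection of $\mathbb R^n\times W$ onto $\mathbb R^n$. Suppose that $K'$ represents $K$, and take $A=I$, $B=\emptyset$, $f=0$. By Lemma 4, the conic problem is feasible only if $b\in\pi(\operatorname{cl}K')$. Conversely, lifting a point $(b,w)\in\operatorname{cl}K'$ gives a feasible solution. Hence
$$K=\pi(\operatorname{cl}K').$$

If $W=\{0\}$, then $K$ and $K'$ generate the same cone, and (i) follows from Theorem 6. If $W=\mathbb R^k$, then $\operatorname{cl}K'$ is a countable union of compact sets, and so is $K$. If $W=\ell^2$, then $K$ is a continuous image of the complete separable metric space $\operatorname{cl}K'$.

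For the remaining implications it suffices to find a closed set $K'$ with property (L) and $\pi(K')=K$. The quadratic program over $K'$ then has the value $\mathrm{OPT}_{QP}$ and inherits Assumption 1, so Theorem 6 applies.

If $K=\bigcup_{k\ge1}K_k$ with closed $K_k$, take
$$K'=\bigcup_{k\ge1}\{(x,t):x\in K_k,\ t\ge k+\|x\|^2\}.$$
This is a locally finite union of closed sets, so it is closed.

If $K=\phi(\mathbb N^{\mathbb N})$ with continuous $\phi$, index an orthonormal basis of $\ell^2$ by the nonempty finite sequences of natural numbers. Put
$$\iota(\alpha)=\sum_{k\ge1}2^{-k}e_{(\alpha_1,\dots,\alpha_k)},\qquad K'=\{(\phi(\alpha),\iota(\alpha),t):\alpha\in\mathbb N^{\mathbb N},\ t\ge\|\phi(\alpha)\|^2\}.$$
If $\alpha$ and $\alpha'$ first differ in position $k$, then $\|\iota(\alpha)-\iota(\alpha')\|^2=\frac83\,4^{-k}$. So convergence of $\iota(\alpha^i)$ implies convergence of $\alpha^i$ in $\mathbb N^{\mathbb N}$, and $K'$ is closed. The auxiliary space $\ell^2\times\mathbb R$ is isometric to $\ell^2$.

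For arbitrary $K$, take an orthonormal family $(e_x)_{x\in K}$ and
$$K'=\{(x,e_x,t):x\in K,\ t\ge\|x\|^2\}.$$
This set is closed because distinct $e_x$ have distance $\sqrt2$.

In all three cases, $t\ge\|x\|^2$ on $K'$ and the middle component, if present, is bounded. If $\lambda_k\to0$ and $\lambda_kt_k$ converges, then
$$\|\lambda_kx_k\|^2\le\lambda_k(\lambda_kt_k)\to0.$$
So $K'_\infty$ is the nonnegative $t$-axis. Since $K'$ is invariant under increasing $t$, it has property (L). ∎

For example, every open, countable or semialgebraic set needs at most one additional variable. The set of irrational numbers, which is Borel but not $F_\sigma$, needs infinitely many.

The additional variable cannot in general be replaced by a better choice of linear constraints.

**Example 14** Let
$$K=(\mathbb R^4_+\times\{0\})\cup(\mathbb R^4\times[1,\infty)).$$
A quadratic function $q$ that is nonnegative on $K$ is convex, because $K$ contains a half-space. By the Frank–Wolfe theorem and the KKT conditions, $q\ge0$ on $K$ if and only if there are $\lambda_0,\dots,\lambda_4\ge0$ such that
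$$q(x)-\lambda_0(x_5-1)\qquad\text{and}\qquad q(x_1,\dots,x_4,0)-\sum_{j=1}^4\lambda_jx_j$$
are nonnegative everywhere. So $C_{1\times K}$ is a spectrahedral shadow, that is, a linear image of an affine section of a positive semidefinite cone. Products, affine sections, linear images, closures, conic hulls and dual cones of shadows are again shadows [17]. In particular, $C^*_{1\times K}$ is one.

Now impose $x_5=0$. The closed conic hull of $\mathrm{Feas}^+$ is then a copy of the $5\times5$ completely positive cone. This cone is not a shadow, since its dual is not, by a theorem of Bodirsky, Kummer and Thom [4].

Consequently, $\operatorname{cl}\mathrm{Feas}^+$ is not the closure of a linear image of an affine section of any finite product of copies of $C^*_{1\times K}$ and positive semidefinite cones.

### 3.4 Optimization in Banach spaces

Let $E$ be a real Banach space. The trace class is now replaced by the completed projective tensor product of $\mathbb R\times E$ with itself, whose dual is the space of bounded bilinear forms. We let $C^*_{1\times K}$ be the closed convex cone generated by the tensors $\hat x\otimes\hat x$, $x\in K$. For a Hilbert space this is the earlier cone.

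We consider a continuous quadratic objective, one equation $\varphi(x)=b$ with $\varphi\in E^*$, and no binary constraints. The lifted constraints are
$$Y_{11}=1,\qquad\varphi(x)=b,\qquad(\varphi\otimes\varphi)(X)=b^2.$$

**Theorem 15** *The equality $\mathrm{OPT}_{QP}=\mathrm{OPT}_C$ holds for all such problems and all nonempty closed bounded sets $K\subseteq E$ if and only if $E$ is isomorphic to a Hilbert space. Otherwise it fails for a countable closed bounded set and a linear objective.*

*Proof* The statement is invariant under isomorphisms, so sufficiency follows from Corollary 8. Suppose that $E$ is not isomorphic to a Hilbert space. Then neither is any closed subspace $F$ of finite codimension.

We claim that for every such $F$ and every $\varepsilon>0$ there are finitely many unit vectors $u\in F$ and convex weights $\lambda_u$ with
$$\Big\|\sum_u\lambda_u\,u\otimes u\Big\|<\varepsilon.$$
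Otherwise, the Hahn–Banach theorem gives a bounded bilinear form $\beta$ with $\beta(u,u)\ge\varepsilon$ for all unit vectors $u\in F$. Its symmetric part would be an inner product that defines an equivalent norm on $F$, a contradiction.

We use the claim inductively, in the manner of Mazur's construction of basic sequences. Choose $\varphi\in E^*$ and $v\in E$ with $\varphi(v)=1$, and put $F_1=\ker\varphi$. Given $F_k$, apply the claim with $\varepsilon=1/k$ to obtain a finite set $U_k\subseteq F_k$ of unit vectors and weights $\lambda_u$. For $u\in U_k$ choose $\psi_u\in E^*$ with $\|\psi_u\|=\psi_u(u)=1$, and put
$$F_{k+1}=F_k\cap\bigcap_{u\in U_k}\ker\psi_u.$$
For $u\in U_k$ and $u'\in U_l$ with $l>k$ we then have
$$\|u\pm u'\|\ge\psi_u(u\pm u')=1.\tag{7}$$

Fix $0\ne w\in F_1$ and let
$$K=\{w\}\cup\{v/k\pm u:\ k\ge1,\ u\in U_k\}.$$
This set is countable and bounded. By (7), a convergent sequence in $K$ involves only finitely many $k$, so $K$ is closed. The only point of $K$ with $\varphi(x)=0$ is $w$.

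On the other hand, $C^*_{1\times K}$ contains
$$\sum_{u\in U_k}\frac{\lambda_u}2\sum_\pm(1,v/k\pm u)\otimes(1,v/k\pm u)=(1,v/k)\otimes(1,v/k)+\sum_{u\in U_k}\lambda_u\,(0,u)\otimes(0,u).$$
These tensors converge in norm to $(1,0)\otimes(1,0)$, which is therefore feasible for the conic problem with $b=0$. For a continuous linear objective $f$ with $f(w)=1$ we obtain $\mathrm{OPT}_C\le0<1=\mathrm{OPT}_{QP}$. ∎

## 4 Conclusions

Under the key assumption, the set-semidefinite representation of [12] is valid for all data precisely over the closed sets with property (L). This holds in every real Hilbert space, and among Banach spaces only those isomorphic to a Hilbert space admit such a theorem. In $\mathbb R^n$, one additional variable extends the representation to exactly the $F_\sigma$ sets, and countably many extend it to exactly the analytic sets. Without additional variables and without binary constraints, it remains exact over every semialgebraic set for almost all linear equations.

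We have not weakened the key assumption, and we make no claim about the tractability of the cones. Example 7 shows that in infinite dimensions an exact conic problem can still have a duality gap, even over a bounded set.

## References

1. Arima, N., Kim, S., Kojima, M.: Simplified copositive and Lagrangian relaxations for linearly constrained quadratic optimization problems in continuous and binary variables. Pac. J. Optim. **10**, 437–451 (2014)
2. Bai, L., Mitchell, J.E., Pang, J.-S.: On conic QPCCs, conic QCQPs and completely positive programs. Math. Program. **159**, 109–136 (2016)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
4. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. J. Eur. Math. Soc.; arXiv:2206.06312
5. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. **120**, 479–495 (2009)
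6. Burer, S.: Copositive programming. In: Anjos, M., Lasserre, J.B. (eds.) Handbook on Semidefinite, Conic and Polynomial Optimization. Springer (2012)
7. Burer, S., Dong, H.: Representing quadratically constrained quadratic programs as generalized copositive programs. Oper. Res. Lett. **40**, 203–206 (2012)
8. DeCorte, E., de Oliveira Filho, F.M., Vallentin, F.: Complete positivity and distance-avoiding sets. Math. Program. **191**, 487–558 (2022)
9. Dickinson, P.J.C., Eichfelder, G., Povh, J.: Erratum to: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. Optim. Lett. **7**, 1387–1397 (2013)
10. Dobre, C., Dür, M., Frerick, L., Vallentin, F.: A copositive formulation for the stability number of infinite graphs. Math. Program. **160**, 65–83 (2016)
11. Eichfelder, G., Jahn, J.: Set-semidefinite optimization. J. Convex Anal. **15**, 767–801 (2008)
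12. Eichfelder, G., Povh, J.: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. Optim. Lett. **7**, 1373–1386 (2013)
13. Guillemin, V., Pollack, A.: Differential Topology. Prentice-Hall (1974)
14. Guo, F., Wang, C., Zhi, L.: Semidefinite representations of non-compact convex sets. SIAM J. Optim. **25**, 377–395 (2015); arXiv:1401.1917
15. Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)
16. Kim, S., Kojima, M., Toh, K.-C.: A geometrical analysis of a class of nonconvex conic programs for convex conic reformulations of quadratic and polynomial optimization problems. arXiv:1901.02179 (2019)
17. Netzer, T., Plaumann, D.: Geometry of Linear Matrix Inequalities. Birkhäuser (2023)
18. Parthasarathy, K.R.: Probability Measures on Metric Spaces. Academic Press (1967)
19. Peña, J., Vera, J.C., Zuluaga, L.F.: Completely positive reformulations for polynomial optimization. Math. Program. **151**, 405–431 (2015)
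20. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
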